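# A SHORT PROOF OF ε-OPTIMALITY FOR THE DISCRETIZED PURSUIT LINEAR REWARD-INACTION AUTOMATON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Discretized Pursuit Linear Reward-Inaction automaton of Oommen and Lanctôt shifts its action probabilities, in steps set by a resolution parameter $n$, towards the action with the best observed reward rate. We give a short proof that it is ε-optimal in every stationary reward/penalty environment with finitely many actions and a unique best action. All resolutions are run on the same random numbers. After the strong law of large numbers has been applied to these numbers, the analysis of the automaton is deterministic, and needs no martingale, moment calculation or tail inequality. With probability tending to one as $n\to\infty$, the automaton, started from the uniform vector, locks onto the best action within a time proportional to $n$. The waiting time must depend on $n$, a dependence the original statement does not display, and linear growth is the best possible.

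## I. INTRODUCTION

A learning automaton repeatedly chooses an action, receives a random reward or penalty, and revises the probabilities with which it will choose next. The pursuit schemes, which belong to the estimator algorithms of Thathachar and Sastry [6], record the reward rate of every action and move probability towards the current leader. Oommen and Lanctôt [3, 4] confined the probabilities to a finite grid and obtained the scheme $DPL_{RI}$. Their main result, Theorem 3 of [3], asserts that this scheme is ε-optimal.

The argument in [3] takes three lemmas and three theorems. It uses moment bounds for the selection counts, Chebyshev's inequality, submartingale convergence and the weak law of large numbers. Rajaraman and Sastry [5] later gave a finite-time analysis based on Hoeffding's inequality.

Martin and Tilak [2] pointed out a gap in the arguments of [4] and [5]. It is not enough for the best action to lead with high probability at each late time: it must lead at all late times simultaneously. Their repair treats continuous pursuit with a vanishing step size, and so does not cover $DPL_{RI}$. The closest earlier work is that of Zhang, Oommen, Granmo and Jiao [7], who address this gap for the discretized scheme with a fixed step. Their proof uses a multi-action Hoeffding inequality, submartingale convergence and the theory of regular functions. (We describe [5] and [7] from their abstracts, from [2] and from recollection, not from their full texts.)

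In this paper we prove the theorem from the strong law for independent, identically distributed variables, by way of one short lemma. The outline is the traditional one of [3–6]: every action is sampled often, the best one takes the lead, and its probability then climbs. The bound (2) below is a two-sided form of the observation in Lemma 1 of [3]. We also borrow two standard devices, the "stack of rewards" of bandit theory [1, Section 4.6] and the common random numbers of simulation.

Our contribution is to combine these devices so that, on almost every sample path, **one time $T$ serves for all large resolutions**, and from $T$ on the best action never loses the lead. No probability then has to be estimated, and the difficulty raised in [2] does not arise. We know of no earlier proof along these lines.

### I.1 Fundamentals

The model is that of [3]. There are $r\ge2$ actions $\alpha_1,\dots,\alpha_r$. Each use of $\alpha_i$ is rewarded with a fixed probability $d_i\in[0,1]$, independently of the past. The best action is unique, and we number the actions so that $d_1>d_j$ for all $j\ne1$. In particular, $d_1>0$.

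At step $t=0,1,2,\dots$ the automaton chooses $\alpha_i$ with probability $p_i(t)$, where $p_i(0)=1/r$. Before step $t$, action $\alpha_i$ has been used $Z_i(t)$ times and rewarded $W_i(t)$ times. Its estimate is $d'_i(t)=W_i(t)/Z_i(t)$, with any convention when $Z_i(t)=0$. The counts may include a fixed number $L\ge0$ of preliminary trials of each action. The simulations in [3] take $L=10$.

### I.2 Learning Criteria

A scheme with resolution parameter $n$ is **ε-optimal** in an environment if the following holds. For all $\varepsilon,\delta>0$ there is an $n_0$ such that each $n>n_0$ admits a finite $t_0$ with

$$\Pr\big[\,|p_1(t)-1|<\varepsilon\,\big]>1-\delta\qquad\text{for all }t\ge t_0. \tag{1}$$

In [3], $t_0$ is introduced together with $n_0$, as though it could be independent of $n$. On that literal reading the theorem is false, as Section IV shows. We prove (1) with the explicit value $t_0=7rn/d_1$, which depends on neither $\varepsilon$ nor $\delta$.

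## II. THE DISCRETIZED PURSUIT ALGORITHM

Fix a positive integer $n$ and let $\Delta=1/(rn)$. At each time $t$ the automaton acts as follows.

**ALGORITHM $DPL_{RI}$**

**Step 1:** Draw an action from $(p_1(t),\dots,p_r(t))$ and observe the response.

**Step 2:** Let the leader $m$ be an index maximizing $d'_i(t)$, with ties broken by any rule. After a penalty, leave the probabilities unchanged. After a reward, set

$$p_j(t+1)=\max\{p_j(t)-\Delta,\,0\}\quad(j\ne m),\qquad p_m(t+1)=1-\sum_{j\ne m}p_j(t+1).$$

**Step 3:** Record the response in the counts and the estimate of the chosen action.

**END ALGORITHM**

One step transfers a total mass of at most $(r-1)\Delta<1/n$ to the leader. Hence, for every set $I$ of indices,

$$\Big|\sum_{i\in I}p_i(t)-\frac{|I|}{r}\Big|\le\frac tn. \tag{2}$$

## III. PROOF OF CONVERGENCE

We run the automata of all resolutions on one family of independent random variables: $U_0,U_1,\dots$, uniform on $[0,1)$, and, for each $i$, a row $X_{i,1},X_{i,2},\dots$ of Bernoulli variables with mean $d_i$.

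* At step $t$, cut $[0,1)$ from left to right into half-open intervals of lengths $p_1(t),\dots,p_r(t)$. Choose $\alpha_i$ if $U_t$ falls in the $i$th interval.
* Reward the $k$th use of $\alpha_i$ exactly when $X_{i,k}=1$.

Each step reads only variables not read before, so for every $n$ this process has the law of $DPL_{RI}$.

Put $S_i(k)=X_{i,1}+\dots+X_{i,k}$, so that $W_i(t)=S_i(Z_i(t))$. Let $J_i$ be the middle third of $[\frac{i-1}{r},\frac ir]$, and let $V_i(t)$ be the number of $s<t$ with $U_s\in J_i$. Neither $S_i$ nor $V_i$ depends on $n$.

The strong law of large numbers states that averages of independent, identically distributed, integrable variables converge almost surely to their mean. Thus, with probability one,

$$\frac{S_i(k)}{k}\to d_i\quad\text{and}\quad\frac{V_i(t)}{t}\to\frac1{3r}\qquad\text{for every }i. \tag{3}$$

**Lemma 1**

For every outcome satisfying (3) there is a time $T$ such that, for all $n>3rT$:

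(a) $\alpha_1$ is the only leader at every time $t\ge T$;

(b) $\alpha_1$ is chosen at every time $t\ge0$ for which $U_t\in J_1$.

**Proof :**

By (3), choose $M$ so that $S_1(k)/k>S_j(l)/l$ for all $k,l\ge M$ and $j\ne1$. Then choose $T$ so that $V_i(T)\ge M$ for every $i$.

Let $n>3rT$. By (2), up to and including time $T$, every cut point is at distance less than $1/(3r)$ from its initial position, so the $i$th interval contains $J_i$. Every action is therefore used at least $M$ times before step $T$. Counts never decrease, so the choice of $M$ gives (a).

The first interval contains $J_1$ up to time $T$, and by (a) it never shrinks afterwards. This gives (b). ●●●

It remains to count rewards.

**Theorem 1**

In every stationary environment with a unique best action $\alpha_1$, the $DPL_{RI}$ automaton satisfies

$$\Pr\big[\,p_1(t)=1\ \text{ for all } t\ge 7rn/d_1\,\big]\longrightarrow1\qquad\text{as }n\to\infty. \tag{4}$$

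In particular, it is ε-optimal, with $t_0=7rn/d_1$ in (1).

**Proof :**

Fix an outcome satisfying (3), take $T$ from Lemma 1, and let $n>3rT$. By (2), $p_j(T)<2/r=2n\Delta$ for every $j$. By (a), each reward from step $T$ on lowers every positive $p_j$ with $j\ne1$ by $\Delta$, and none of these probabilities rises again. So $2n$ such rewards make $p_1$ equal to $1$ forever.

By (b), the number of rewards in steps $T,\dots,t-1$ is at least

$$W_1(t)-W_1(T)\ \ge\ S_1(V_1(t))-(L+T).$$

The right side does not depend on $n$, and by (3) it is asymptotic to $d_1t/(3r)$. Since $7/3>2$, once $n$ is large it is at least $2n$ for all $t\ge7rn/d_1$.

Thus, almost surely, the event in (4) holds for all sufficiently large $n$. Its indicator tends to $1$ almost surely, and (4) follows by bounded convergence. ●●●

## IV. SCOPE OF THE THEOREM

The proof is now complete, and nothing in this section is needed for it. We first show that two stronger readings of [3] cannot be proved. One takes $t_0$ independent of $n$. The other applies the phrase "optimal in probability", from the abstract of [3], at a fixed resolution.

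**Proposition 1**

(a) In every environment, $p_1(t)\le3/4$ for all $t\le n/4$. Hence, for $\varepsilon\le1/4$ and $\delta<1$, every integer $t_0$ satisfying (1) exceeds $n/4$.

(b) If $r=2$ and $1>d_1>d_2>0$, then for each fixed $n\ge2$ there is a positive probability that $p_1(t)=0$ for all large $t$.

**Proof :**

Part (a) follows from (2), which gives $p_1(t)\le1/2+t/n$.

For (b), suppose that all preliminary trials of $\alpha_1$ are penalized, that $\alpha_1$ is chosen and penalized at step $0$, and that $\alpha_2$ is chosen and rewarded at the next $n+2$ steps. After the first of these rewards, $p_1\le(n+1)\Delta<1$ and $d'_1=0<d'_2$. The other $n+1$ rewards bring $p_1$ to $0$. Since $p_2$ stays positive throughout, this finite history has positive probability. Afterwards $\alpha_2$ remains the only leader and $\alpha_1$ is never chosen. ●●●

**Remark.** The proof of Section III also covers the continuous reward-inaction scheme (Pursuit Algorithm 1 of [3]), with the same environments and initialization. There a reward multiplies each non-leader's probability by $1-\lambda$, for a fixed $\lambda\in(0,1)$, and the leader receives the mass removed. The bound (2) holds with $\lambda$ in place of $1/n$, so Lemma 1 holds for all $\lambda<1/(3rT)$. Infinitely many rewards then occur after time $T$, and each multiplies $1-p_1$ by $1-\lambda$. Hence $\Pr[\,p_1(t)\to1\,]\to1$ as $\lambda\to0$.

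## V. CONCLUSIONS

In a stationary environment with a unique best action, the ε-optimality of $DPL_{RI}$ can be read off a single sample path. Once the random numbers are fixed, finitely many samples of each action settle the leader for good, and every sufficiently fine automaton collects those samples before its probabilities have moved appreciably. The conclusion is stronger than (1). With probability tending to one as $n\to\infty$, the best action has probability exactly one at all times from $7rn/d_1$ on, and this order of growth in $n$ cannot be improved.

## REFERENCES

[1] Lattimore, T., and Szepesvári, C., *Bandit Algorithms*, Cambridge University Press, 2020.

[2] Martin, R., and Tilak, O., "On ε-Optimality of the Pursuit Learning Algorithm", *Journal of Applied Probability*, Vol. 49, 2012, pp. 795–805. arXiv:1106.3355.

[3] Oommen, B.J., and Lanctôt, J.K., *Discretized Pursuit Linear Reward-Inaction Learning Automata*, Technical Report TR-157, School of Computer Science, Carleton University, April 1989.

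[4] Oommen, B.J., and Lanctôt, J.K., "Discretized Pursuit Learning Automata", *IEEE Trans. on Syst. Man and Cybern.*, Vol. 20, 1990, pp. 931–938.

[5] Rajaraman, K., and Sastry, P.S., "Finite Time Analysis of the Pursuit Algorithm for Learning Automata", *IEEE Trans. on Syst. Man and Cybern., Part B*, Vol. 26, 1996, pp. 590–598.

[6] Thathachar, M.A.L., and Sastry, P.S., "A Class of Rapidly Converging Algorithms for Learning Automata", *IEEE Trans. on Syst. Man and Cybern.*, Vol. SMC-15, 1985, pp. 168–175 (as cited in [3]).

[7] Zhang, X., Oommen, B.J., Granmo, O.-C., and Jiao, L., "A Formal Proof of the ε-Optimality of Discretized Pursuit Algorithms", *Applied Intelligence*, Vol. 44, 2016, pp. 282–294. doi:10.1007/s10489-015-0670-1.
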